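# Exact Sampling of Labeled Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give two algorithms that output a labeled tournament with a prescribed score vector, with exactly the uniform distribution. The first works for every score vector. It reverses a random number of 3-cycles, never restarts, and takes expected time $O(n^3\log n)$, the bound that McShine obtained for approximate sampling. The second takes the optimal expected time $O(n^2)$, provided that, for a fixed $\delta>0$, the scores force every set of vertices to win at least a fraction $\delta$ of its games against the rest. This includes regular tournaments. Time is counted in operations on real numbers.

## 1 Introduction

Orienting every edge of the complete graph on $\{1,\dots,n\}$ gives a labeled *tournament*. We say that $j$ *beats* $k$ if their edge is oriented $j\to k$. The out-degrees form the *score vector* $\mathbf s$, and $\mathcal T(\mathbf s)$ denotes the set of tournaments with that score vector. Our problem is to draw a uniformly random member of $\mathcal T(\mathbf s)$.

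Kannan, Tetali and Vempala [16] studied the random walk that reverses a random 3-cycle at each step, and proved rapid mixing for nearly regular $\mathbf s$. McShine [18] used path coupling to show that it mixes in $O(n^3\log n)$ steps for every $\mathbf s$. Sarkar showed that some $\mathbf s$ require $\Omega(n^3)$ steps; see [5], which also treats other root systems.

The output of this walk is only approximately uniform, and the time bound is roughly $n$ times the size of the output. The best published exact sampler that we know of comes from the general reduction of Göbel, Liu, Manurangsi and Pappik [9]. Applied to this walk, it gives $O(n^5)$ expected steps. Exact samplers that run in time linear in the output are known for sufficiently sparse graphs with given degrees [1], but their switching methods depend on sparsity.

Here we first show that exactness costs nothing, for any score vector (Theorem 5). One reverses a random 3-cycle and marks it. One then performs random reversals that carry the mark along but never undo it, and stops at a time drawn in advance from an explicit distribution. The result is exactly uniform.

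We then reach the optimal expected time $O(n^2)$ on all *$\delta$-interior* score vectors, for each fixed $\delta>0$ (Theorem 12). These are the score vectors for which every set $A$ of vertices wins at least $\delta|A|(n-|A|)$ of its games against the other vertices. They include the regular score vector and, for fixed $\varepsilon>0$ and large $n$, every score vector with all entries between $(\frac14+\varepsilon)n$ and $(\frac34-\varepsilon)n$. We do not prove the quadratic bound for all score vectors.

The first algorithm rests on McShine's coupling, which we turn from an inequality into an identity. The identity writes the uniform distribution as a mixture, in the spirit of Hobert and Robert [11].

The second algorithm deletes one vertex at a time and chooses its arcs by rejection. The acceptance probability involves the number of ways to complete the tournament, which we cannot compute efficiently. We can nevertheless toss a coin with exactly that probability, by evaluating a Fourier integrand at a few random points. The integral and its asymptotic treatment come from the enumeration work of McKay [17] and of Isaev, Iyer and McKay [14]. The step from a bounded signed estimator to a coin is a known use of Bernoulli factories; see [15].

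Section 2 collects the tools. Sections 3 and 4 describe and analyze the two algorithms.

## 2 Preliminaries on Exact Sampling

We use the customary model for generating random variates [8]. Each of the following takes unit time: an arithmetic operation or comparison on reals, an evaluation of an elementary function, the rounding of a number of polynomial size, and the drawing of a uniform variable in $[0,1]$.

A *$p$-coin* shows heads with probability $p$, independently at each toss. The next lemma is a special case of Huber's linear Bernoulli factory [13].

**Lemma 1** *For each $\varepsilon\in(0,1)$ there is an algorithm which, given a $p$-coin with unknown $p\le(1-\varepsilon)/2$, tosses a $2p$-coin. The expected number of tosses and other operations that it uses is bounded in terms of $\varepsilon$ alone.*

We also need Chatterjee's second order Poincaré inequality [6, Theorem 2.2].

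**Lemma 2** *Let $\xi$ be a standard Gaussian vector and $f$ a real polynomial, with $\sigma^2=\operatorname{Var}f(\xi)>0$. Put $\kappa_1=(\mathbb E\|\nabla f(\xi)\|^4)^{1/4}$ and $\kappa_2=(\mathbb E\|\nabla^2f(\xi)\|^4)^{1/4}$. Then $f(\xi)$ is within total variation distance $2\sqrt5\,\kappa_1\kappa_2/\sigma^2$ of the normal law with the same mean and variance.*

Unmarked norms are Euclidean norms of vectors and operator norms of matrices. We write $I$ for the identity matrix and $J$ for the all-ones matrix.

The function
$$\ell(z)=\ln\cosh(z/2)$$
is analytic for $|\operatorname{Im}z|<\pi$. The following is a one-level version of the fast multipole method [10].

**Lemma 3** *Fix $R$. Let $h$ be $\ell$, $\ell'$ or $\ell''$, and let $z_1,\dots,z_m$ satisfy $0\le\operatorname{Re}z_j\le R$ and $|\operatorname{Im}z_j|\le1$. In time $O(m)$ one can compute matrices $U$ and $\Gamma$ such that*
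$$(U\Gamma U^{\mathsf T})_{jk}=h(z_j-z_k)+O(m^{-8})\qquad\text{for all }j,k.$$
*Up to the order of its rows, $U$ is block diagonal with $O(m^{1/4})$ blocks. Each block has $O(1)$ columns, one of which consists of ones. The matrices are real if the $z_j$ are real, and $\Gamma$ is symmetric if $h$ is even. In particular, all the sums $\sum_kh(z_j-z_k)$ can be found to within $O(m^{-7})$ in total time $O(m)$.*

**Proof.** Round $z_j$ to the nearest point $c_j$ of the grid $m^{-1/8}(\mathbb Z+i\mathbb Z)$. Only $O(m^{1/4})$ grid points occur. Each gives one block of $U$, with entries $(z_j-c_j)^a$ for $0\le a\le63$. Replace $h(z_j-z_k)$ by the Taylor polynomial of $h$ of degree 63 about $c_j-c_k$, and collect the coefficients in $\Gamma$. The error is $O((m^{-1/8})^{64})$. □

## 3 The Marked Chain on Tournaments

### 3.1 The State Space

Call a set $\tau$ of three vertices *cyclic* in $T$ if it spans a 3-cycle, and let $T\circ\tau$ be the result of reversing that cycle. Every member of $\mathcal T(\mathbf s)$ has
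$$N=\binom n3-\sum_j\binom{s_j}2$$
cyclic triples. Joining each $T$ to each $T\circ\tau$ gives the *interchange graph* on $\mathcal T(\mathbf s)$, which is connected and $N$-regular [4, 18]. If $N=0$ there is only one tournament, so we assume $N\ge1$.

Suppose that two cyclic triples $\tau,\tau'$ of $T$ share exactly two vertices, and let $Q=\tau\cup\tau'$. By the formula for $N$, the scores inside $Q$ are $1,1,2,2$, and $Q$ contains no third cyclic triple. Exactly four tournaments on $Q$ have these scores at the same vertices. Indeed, the two arcs joining vertices of equal score can be chosen freely, and they force the other four. Reversals inside $Q$ therefore trace out a 2-regular graph on four vertices, that is, a square. These squares underlie the coupling in [18]; see also [3].

A *marked tournament* is a pair $(T,\tau)$ with $T\in\mathcal T(\mathbf s)$ and $\tau$ cyclic in $T$. We think of it as the directed edge from $T$ to $T\circ\tau$. Turning this edge around is the involution
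$$\iota(T,\tau)=(T\circ\tau,\tau).$$

Each of the $N-1$ cyclic triples $\tau'\ne\tau$ defines a *move* from $(T,\tau)$ to $(T\circ\tau',\tau^*)$, where the new mark is given as follows:

- If $|\tau\cap\tau'|\le1$, then $\tau^*=\tau$.
- If $|\tau\cap\tau'|=2$, then $\tau^*$ is the cyclic triple of $T\circ\tau'$ inside $\tau\cup\tau'$ other than $\tau'$.

Different moves lead to different states.

**Lemma 4** *There is a move from $e$ to $e'$ if and only if there is a move from $\iota(e)$ to $\iota(e')$.*

**Proof.** Since $\iota$ is an involution, one direction suffices. If $|\tau\cap\tau'|\le1$, the two triples share no arc and their reversals commute. So $\tau'$ also defines a move from $\iota(e)$, and it leads to $\iota(e')$. If $|\tau\cap\tau'|=2$, the move slides $e$ to the opposite side of the square of $\tau\cup\tau'$. Sliding $\iota(e)$ across the same square is also a move, and it leads to $\iota(e')$. □

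### 3.2 The Markov Chain

The *marked chain* runs in continuous time and makes each available move at rate 1. Let
$$\Phi(t)=(1+e^{-2t})^{-N},$$
which is a distribution function on $\mathbb R$. Our first algorithm is:

- Construct any $T_0\in\mathcal T(\mathbf s)$.
- Draw $\Theta$ with distribution function $\Phi$. If $\Theta\le0$, output $T_0$.
- Otherwise choose a cyclic triple $\tau$ of $T_0$ uniformly. Run the marked chain from $(T_0\circ\tau,\tau)$ for time $\Theta$, and output the tournament reached.

**Theorem 5** *For every score vector $\mathbf s$ with $N\ge1$, the output is exactly uniform on $\mathcal T(\mathbf s)$. The expected number of reversals is at most $\frac12N\ln N+N$, and the expected time is $O(n^3\log n)$.*

### 3.3 The Stopping Time

Let $\mu_t$ be the law at time $t$ of the ordinary walk from $T_0$, in which every cyclic triple is reversed at rate 1. Let $\nu_t$ be the law at time $t$ of the tournament in the marked chain started from $(T_0\circ\tau,\tau)$, with $\tau$ uniform.

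**Lemma 6** *For all $t\ge0$,*
$$\Phi(t)\,\mu_t=\Phi(0)\,\mu_0+\int_0^t\Phi'(u)\,\nu_u\,du .$$

**Proof.** Define $\alpha_t$ like $\nu_t$, but with starting state $(T_0,\tau)$.

Add to the marked chain the transition $\iota$, also at rate 1. The tournament then performs the ordinary walk. By Lemma 4, $\iota$ commutes with the generator of the marked chain. So the law at time $t$ is unchanged if all applications of $\iota$ are made at time 0. Their number is Poisson with mean $t$, and is even with probability $p=(1+e^{-2t})/2$.

Write $\mu_t^+$ for the law of the ordinary walk started from a uniform neighbor of $T_0$. We have shown that
$$\mu_t=p\alpha_t+(1-p)\nu_t,\qquad \mu_t^+=(1-p)\alpha_t+p\nu_t .$$
Hence $\mu_t^+-\mu_t=e^{-2t}(\nu_t-\alpha_t)$ and $\nu_t-\mu_t=p(\nu_t-\alpha_t)$. The backward equation of the walk now gives
$$\frac{d\mu_t}{dt}=N(\mu_t^+-\mu_t)=\frac{Ne^{-2t}}{p}\,(\nu_t-\mu_t)=\frac{\Phi'(t)}{\Phi(t)}\,(\nu_t-\mu_t).$$
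This says that $(\Phi\mu_t)'=\Phi'\nu_t$. □

**Proof of Theorem 5.** Let $t\to\infty$ in Lemma 6. The left side tends to the uniform distribution, because the interchange graph is connected. The right side tends to the law of the output.

Since $1-\Phi(t)\le\min(1,Ne^{-2t})$, we have $\mathbb E\max(\Theta,0)\le(1+\ln N)/2$. After the first reversal, reversals occur at rate $N-1$. This gives the bound on their number.

To simulate the chain, draw uniformly random triples at the points of a Poisson process of rate $\binom n3$, and ignore those that are marked or not cyclic. Each triple costs $O(1)$ time. The initial tournament can be built in time $O(n^3)$ by the standard greedy construction [19]. □

**Remark 1.** Lemma 6 also gives the pointwise bound $\mu_t(T)\le(1+e^{-2t})^N/|\mathcal T(\mathbf s)|$. The same bound holds for the walk on the $N$-cube, with equality at its starting point.

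## 4 The Sequential Algorithm

In this section, constants, implied constants and the meaning of "large" may depend on the fixed parameters $\delta$ and $R$, and on nothing else.

### 4.1 Interior Score Vectors

**Definition 7** *Let $0<\delta\le\frac12$. A vector $\mathbf r\in\mathbb R^m$ with sum $\binom m2$ is $\delta$-interior if every set $A$ of coordinates satisfies*
$$\sum_{j\in A}r_j-\binom{|A|}2\ \ge\ \delta\,|A|\,(m-|A|).$$

For a score vector, the left side counts the arcs leaving $A$. For each size it suffices to test the set of lowest scores, so a counting sort decides the condition in time $O(m)$. The constant vector is $\frac12$-interior.

Since $m\min(a,m-a)\le2a(m-a)$, the condition is stable in the following sense. If $\mathbf r$ is $\delta$-interior and $\mathbf r'$ has the same sum, then
$$\|\mathbf r-\mathbf r'\|_\infty\le\delta m/4\quad\Longrightarrow\quad\mathbf r'\text{ is }(\delta/2)\text{-interior.}\tag{1}$$

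For $\beta\in\mathbb R^m$, let $\mathbb P_\beta$ be the Bradley–Terry model. In it the games are independent, and $j$ beats $k$ with probability
$$p_{jk}=\frac{e^{\beta_j}}{e^{\beta_j}+e^{\beta_k}}=\frac12+\ell'(\beta_j-\beta_k).$$
Let $X$ be the random score vector and $\bar{\mathbf s}(\beta)$ its mean. The probability of a tournament depends only on its scores. Hence $\mathbb P_\beta$ conditioned on $X=\mathbf r$ is uniform on $\mathcal T(\mathbf r)$, whatever $\beta$ is.

The *spread* of $\beta$ is $\max\beta-\min\beta$. Adding a constant to $\beta$ changes nothing, so we may normalize $\min\beta=0$ when we use Lemma 3. The next two lemmas have analogues for undirected graphs in [7].

**Lemma 8** *If $\bar{\mathbf s}(\beta)$ is $\delta$-interior, then $\beta$ has spread at most $R(\delta)=2\lceil2/\delta\rceil\ln(2/\delta)$.*

**Proof.** Let $A_i=\{j:\beta_j\le\min\beta+i\ln(2/\delta)\}$ and $a_i=|A_i|\ge1$. If $j\in A_i$ and $k\notin A_{i+1}$, then $p_{jk}\le\delta/2$. Therefore
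$$\delta a_i(m-a_i)\le\sum_{j\in A_i,\ k\notin A_i}p_{jk}\le a_i(a_{i+1}-a_i)+\frac\delta2a_i(m-a_i).$$
Thus $m-a_{i+1}\le(1-\delta/2)(m-a_i)$, and so $a_i>m/2$ for $i=\lceil2/\delta\rceil$. The same argument applies to $-\beta$. The two sets of size greater than $m/2$ must meet. □

**Lemma 9** *Let $m$ be large, let $\mathbf r\in\mathbb R^m$ be $\delta$-interior, and suppose that $\|\mathbf r-\bar{\mathbf s}(\beta)\|_\infty\le2$. Then $\beta$ has spread at most $R(\delta/2)$, and in time $O(m)$ one can find $\beta'$ with $\|\mathbf r-\bar{\mathbf s}(\beta')\|_\infty\le1$.*

**Proof.** The first claim follows from (1) and Lemma 8.

Let $e=\mathbf r-\bar{\mathbf s}(\beta)$. Use Lemma 3 to compute $\tilde e=e+O(m^{-7})$, and replace $\beta$ by $\beta+\tilde e/m$. The new error is $(I-\bar L/m)e+O(m^{-7})$, where $\bar L$ is the average Jacobian of $\bar{\mathbf s}$ along the step.

The matrix $\bar L$ is the Laplacian of a complete graph with weights in $[c,\frac14]$, where $c=\ell''(R(\delta/2)+1)$. So $I-\bar L/m-cJ/m$ is nonnegative, with row sums $1-c$. Since $Je=0$, the new error has maximum norm at most $(1-c)\|e\|_\infty+O(m^{-7})$. In particular the hypothesis persists, and $O(1)$ such steps suffice. □

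### 4.2 The Algorithm

The main ingredient is the following coin, which is constructed in Section 4.3.

**Lemma 10** *Let $m$ be large and let $\beta\in\mathbb R^m$ have spread at most $R$. There is a number $\Lambda(\beta)>0$ with the following property. For every $\mathbf r\in\mathbb Z^m$ with sum $\binom m2$ and $\|\mathbf r-\bar{\mathbf s}(\beta)\|_\infty\le2$, one can toss a coin with heads probability exactly*
$$\mathbb P_\beta(X=\mathbf r)/\Lambda(\beta)$$
*in expected time $O(m)$. This probability is at least a positive constant.*

We also need to propose the arcs at one vertex in linear time. The method is an instance of probabilistic divide-and-conquer [2].

**Lemma 11** *Let $m$ be large and $\gamma=1/(4e^R)$. Let the random set $S\subseteq\{1,\dots,m\}$ contain each $j$ independently with probability $p_j\in[\gamma,1-\gamma]$, and let $b$ be an integer with $|b-\sum p_j|\le1$. Then $S$ conditioned on $|S|=b$ can be sampled in expected time $O(m)$.*

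**Proof.** One way to generate $S$ is to declare each $j$ *free* with probability $2\gamma$. Free elements join $S$ with probability $\frac12$, and the others with probability $(p_j-\gamma)/(1-2\gamma)$. The number $H$ of free elements is binomial.

Draw $h$ with probability proportional to $\mathbb P(H=h)/\sqrt{h+1}$, choose $h$ free elements uniformly, and decide the other elements. Let $k$ be the number of elements still needed to make $|S|=b$. Accept with probability $\sqrt{h+1}\binom hk2^{-h}$, which is at most 1, and add $k$ free elements chosen uniformly. On rejection, start again.

The accepted set has the required law. One attempt takes time $O(m)$ and succeeds with probability
$$\mathbb P(|S|=b)\big/\mathbb E(H+1)^{-1/2}.$$
The numerator is $\Omega(m^{-1/2})$, by the local limit theorem for sums of independent indicators [20]. The denominator is at most $(\mathbb E(H+1)^{-1})^{1/2}\le(2\gamma m)^{-1/2}$. □

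Let $\mathbf s$ be a $\delta$-interior score vector on $n$ vertices. We may assume that $n$ is large, since otherwise we use Section 3. Put
$$\gamma_0=\frac1{1+e^{R(\delta/2)}},\qquad \delta_1=\frac{\gamma_0}2,\qquad R=R(\delta_1/2).$$

The algorithm first finds $\beta^0$ with $\|\mathbf s-\bar{\mathbf s}(\beta^0)\|_\infty\le1$. It starts from $\beta=0$ and moves the target from $\bar{\mathbf s}(0)$ to $\mathbf s$ in $n$ equal steps, applying Lemma 9 after each. All these targets are $\delta$-interior, and consecutive ones differ by less than 1 in each coordinate. This takes time $O(n^2)$.

It then orders the vertices uniformly at random. It keeps a set $V$ of remaining vertices, their remaining scores $\mathbf r$, and a vector $\beta$ with $\|\mathbf r-\bar{\mathbf s}(\beta)\|_\infty\le2$. Initially $\mathbf r=\mathbf s$ and $\beta=\beta^0$. While $|V|>\sqrt n$ and $\mathbf r$ is $\delta_1$-interior, it performs the following round:

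- Use Lemma 9 to make $\|\mathbf r-\bar{\mathbf s}(\beta)\|_\infty\le1$. Let $v$ be the next vertex, and let $\beta^-$ be the restriction of $\beta$ to $V\setminus\{v\}$.
- Use Lemma 11 to draw the set $S$ of vertices beaten by $v$ from its law under $\mathbb P_\beta$, conditioned on $|S|=r_v$. For $j\ne v$, put $r_j^S=r_j$ if $j\in S$, and $r_j^S=r_j-1$ otherwise.
- Toss the coin of Lemma 10 for $\beta^-$ and $\mathbf r^S$. On tails, draw $S$ again. On heads, record the arcs at $v$ and continue with $V\setminus\{v\}$, $\mathbf r^S$ and $\beta^-$.

When the rounds end, it fills in the tournament on $V$ by the algorithm of Section 3.

**Theorem 12** *Fix $\delta>0$. For every $\delta$-interior score vector $\mathbf s$ on $n$ vertices, the output is exactly uniform on $\mathcal T(\mathbf s)$. The expected time is $O(n^2)$, with a constant depending only on $\delta$.*

**Proof.** In each round $\beta$ has spread at most $R$, by Lemma 9. Deleting $v$ lowers both $r_j$ and $\bar s_j$ by amounts in $[0,1]$. So $\|\mathbf r^S-\bar{\mathbf s}(\beta^-)\|_\infty\le2$ for every proposed $S$. Hence the lemmas apply, and a round takes expected time $O(n)$, whatever happened before it.

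A set $S$ of size $r_v$ is recorded with probability proportional to
$$\mathbb P_\beta(v\text{ beats exactly }S)\;\mathbb P_{\beta^-}(X=\mathbf r^S)=\mathbb P_\beta(v\text{ beats exactly }S,\ X=\mathbf r).$$
This is the law of the out-neighborhood of $v$ in a uniform member of $\mathcal T(\mathbf r)$. By induction and Theorem 5, the output $T$ is uniform, even conditionally on the order of the vertices.

It remains to bound the cost of the final call to Section 3. Let $V_m$ consist of the last $m$ vertices in the order. It is a uniform $m$-set independent of $T$. If the algorithm reaches $V=V_m$, then $\mathbf r$ is the score vector of $T$ restricted to $V_m$.

The probabilities $p^0_{jk}$ given by $\beta^0$ are at least $\gamma_0$. So the vector $\big(\sum_{k\in V_m\setminus\{j\}}p^0_{jk}\big)_{j\in V_m}$ is $\gamma_0$-interior.

Fix $T$ and $j$. The $n-1$ numbers $\mathbf 1\{j\to k\}-p^0_{jk}$ lie in $[-1,1]$, and so does their sum. Apply Hoeffding's inequality for sampling without replacement [12]. Given $j\in V_m$, their sum over $V_m\setminus\{j\}$ exceeds $\gamma_0m/4$ in absolute value with probability $e^{-\Omega(m)}$.

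By (1) and a union bound, the rounds continue until $|V|\le\sqrt n$, except with probability $n^2e^{-\Omega(\sqrt n)}$. The final call therefore has expected cost
$$O(n^{3/2}\log n)+n^2e^{-\Omega(\sqrt n)}\cdot O(n^3\log n)=O(n^2).\qquad\square$$

### 4.3 The Coin

Let $\beta$ and $\mathbf r$ be as in Lemma 10, and put
$$F(\theta)=\mathbb E_\beta\,e^{i\langle\theta,X-\mathbf r\rangle}=e^{-i\langle\theta,\mathbf r\rangle}\prod_{j<k}\big(p_{jk}e^{i\theta_j}+p_{kj}e^{i\theta_k}\big).$$
For $\|\theta\|_\infty\le1$ and $z=\beta+i\theta$, this can be written as
$$F(\theta)=\exp\Big(i\sum_j\big(\tfrac{m-1}2-r_j\big)\theta_j+\sum_{j<k}\big(\ell(z_j-z_k)-\ell(\beta_j-\beta_k)\big)\Big).\tag{2}$$

The function $F$ has period $2\pi$ in each variable. It is also unchanged when the same number is added to all the $\theta_j$. Let
$$\mathcal K=\Big\{\theta\in[-\pi,\pi]^m:\ \sum_je^{i\theta_j}\ne0,\ \ \Big|\arg\sum_je^{i\theta_j}\Big|\le\frac1m\Big\}.$$
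Fourier inversion, followed by averaging over common shifts, gives
$$\mathbb P_\beta(X=\mathbf r)=\frac{\pi m}{(2\pi)^m}\,\mathcal I,\qquad\text{where }\ \mathcal I=\int_{\mathcal K}\operatorname{Re}F(\theta)\,d\theta.\tag{3}$$
We shall bound $|F|$ by functions from which we can sample, and then show that $\mathcal I$ is a constant fraction of their total mass.

Let $W$ be the matrix with entries $w_{jk}=\ell''(\beta_j-\beta_k)$, including the diagonal entries $\frac14$. For $j\ne k$ we have $w_{jk}=p_{jk}p_{kj}$. All entries lie in $[w,\frac14]$, where $w=\ell''(R)$. The function $\ell''$ is the logistic density, whose Fourier transform $\pi t/\sinh\pi t$ is positive. So $W$ is positive semidefinite, and $\|W\|\le\operatorname{tr}W=m/4$.

Let $D$ be the diagonal matrix of row sums of $W$, and let $L=D-W$. Then $w(mI-J)\preceq L\preceq\frac14(mI-J)$, and hence
$$wmI\preceq L+J\preceq mI.$$

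Let $M$ be the approximation to
$$M_0=L+J-wW=D-(1+w)W+J$$
obtained by computing $D$ and $W$ with Lemma 3. For large $m$ we have $\|M-M_0\|\le1$, and so $M\succeq\frac12wmI$. Define
$$Z=\frac{(2\pi)^{m/2}}{\sqrt{\det(L+J)}},\qquad Z_1=\frac{(2\pi)^{m/2}}{\sqrt{\det M}},\qquad Z_2=\Big(\frac\pi m\Big)^{m/2}.$$
The matrix $M-(L+J)$ has trace norm at most $m+wm/4$. On the segment from $L+J$ to $M$, all eigenvalues are at least $wm/2$. So $\ln\det$ changes by $O(1)$ along that segment. Therefore
$$Z_1=\Theta(Z),\qquad Z_2\le2^{-m/2}Z.\tag{4}$$

Put $a=w/20$ and $\rho=\ln(1/a)/(2a)$. With $g_j=\tanh\theta_j$, define
$$G_1(\theta)=e^{-g^{\mathsf T}Mg/2}\prod_j\cosh^{-2}\theta_j,\qquad G_2(\theta)=a^{m/2}e^{-am\|\theta\|^2}.$$
Then $G_2/Z_2$ is a Gaussian density. If $g$ is a centered Gaussian vector with covariance $M^{-1}$, then $G_1/Z_1$ is the density of $\theta=(\operatorname{artanh}g_j)_j$ on the event $\|g\|_\infty<1$.

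**Lemma 13** *There is a constant $C$ such that, for $\theta\in\mathcal K$,*
$$|F(\theta)|\le CG_1(\theta)\ \text{ if }\|\theta\|^2\le\rho,\qquad |F(\theta)|\le CG_2(\theta)\ \text{ if }\|\theta\|^2>\rho.$$

**Proof.** Write $u_j=e^{i\theta_j}$, $x_j=1-\cos\theta_j$ and $y_j=\sin\theta_j$. Since $|p_{jk}u_j+p_{kj}u_k|^2=1-w_{jk}|u_j-u_k|^2$, we have $|F|\le e^{-E/2}$, where
$$E=\sum_{j<k}w_{jk}|u_j-u_k|^2=x^{\mathsf T}Lx+y^{\mathsf T}Ly.$$
On $\mathcal K$ we have $\sum x_j\le m$ and $|\sum y_j|\le1$. Also $x_j\ge\theta_j^2/5$. Therefore
$$E\ge w\Big(m^2-\Big|\sum u_j\Big|^2\Big)\ge w\Big(m\sum x_j-1\Big)\ge4am\|\theta\|^2-w.$$
So $|F|\le2e^{-2am\|\theta\|^2}$. Since $e^{-am\rho}=a^{m/2}$, this proves the second bound.

Now let $\|\theta\|^2\le\rho$. Both $x_j$ and $y_j-g_j$ are $O(\theta_j^2)$. So $\|x\|_1$, $\|y-g\|_1$ and $|\sum g_j|$ are all $O(1)$. It follows that $x^{\mathsf T}Wx$ and $g^{\mathsf T}Jg$ are $O(1)$. Because $W$ is positive semidefinite,
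$$y^{\mathsf T}Wy\le(1+w)\,g^{\mathsf T}Wg+(1+w^{-1})(y-g)^{\mathsf T}W(y-g)=(1+w)\,g^{\mathsf T}Wg+O(1).$$

Next, $x_j^2+y_j^2=4\sin^2(\theta_j/2)\ge g_j^2$. To see this, compare the derivatives of $2\sin(t/2)$ and $\tanh t$ on $[0,\pi/3]$, and note that $2\sin(t/2)\ge1$ on $[\pi/3,\pi]$. Combining these estimates with $\|g\|^2\le\rho$, we get
$$E\ge g^{\mathsf T}Dg-x^{\mathsf T}Wx-y^{\mathsf T}Wy\ge g^{\mathsf T}M_0g-O(1)\ge g^{\mathsf T}Mg-O(1).$$
Finally $\prod\cosh^2\theta_j\le e^{\|\theta\|^2}\le e^\rho$, which gives the first bound. □

**Lemma 14** *There is a constant $c>0$ such that $\mathcal I\ge cZ_1$ for large $m$.*

**Proof.** Let $\eta=m^{-1/2}\ln m$. Write $\theta=\zeta+t\mathbf 1$ with $\sum\zeta_j=0$, and let $\mathcal B$ be the set of such $\zeta$ with $\|\zeta\|_\infty\le2\eta$.

If $\zeta\notin\mathcal B$, then $\|\theta\|_\infty>\eta$. The coordinates of the Gaussian vector $g$ have variance $O(1/m)$, so $\|g\|_\infty>\tanh\eta$ with probability $o(1)$. By Lemma 13 and (4), these $\theta$ contribute $o(Z)$ to $\mathcal I$.

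For $\zeta\in\mathcal B$, the values of $t$ with $\theta\in\mathcal K$ form an interval of length $2/m$. Moreover $F(\theta)=F(\zeta)$ and $d\theta=\sqrt m\,dt\,d\zeta$. The integral of $e^{-\zeta^{\mathsf T}L\zeta/2}$ over the hyperplane $\sum\zeta_j=0$ is $Z\sqrt{m/(2\pi)}$. Hence
$$\mathcal I=\sqrt{2/\pi}\;Z\;\operatorname{Re}\,\mathbb E\big[F(\zeta)\,e^{\zeta^{\mathsf T}L\zeta/2}\,\mathbf 1_{\mathcal B}(\zeta)\big]+o(Z),\tag{5}$$
where $\zeta$ is now Gaussian on the hyperplane, with density proportional to $e^{-\zeta^{\mathsf T}L\zeta/2}$. We can write $\zeta=A\xi$ with $\xi$ standard Gaussian and $\|A\|^2\le1/(wm)$. In particular $\mathbb P(\zeta\in\mathcal B)=1-o(1)$.

Taylor expansion of (2) shows that on $\mathcal B$
$$F(\zeta)\,e^{\zeta^{\mathsf T}L\zeta/2}=\exp\big(if(\zeta)+f_4(\zeta)+O(m^2\eta^5)\big),$$
where
$$f=\langle\zeta,\bar{\mathbf s}(\beta)-\mathbf r\rangle-\frac16\sum_{j<k}\ell'''(\beta_j-\beta_k)(\zeta_j-\zeta_k)^3,\qquad f_4=\frac1{24}\sum_{j<k}\ell^{(4)}(\beta_j-\beta_k)(\zeta_j-\zeta_k)^4 .$$
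The error term $m^2\eta^5$ tends to zero.

We first show that $f_4$ is nearly constant. On the convex set $\mathcal B$ we have $\|\nabla f_4\|=O(m^{3/2}\eta^3)=O(\ln^3m)$. Extend $f_4$ from $\mathcal B$ to a function $\tilde f_4$ on the hyperplane with the same Lipschitz constant. As a function of $\xi$, it has Lipschitz constant $o(1)$. If $\lambda$ is its median, Gaussian concentration gives $\mathbb E|e^{\tilde f_4-\lambda}-1|=o(1)$.

Since $\mathbb E(\zeta_j-\zeta_k)^4=O(m^{-2})$, we have $\mathbb E|f_4|=O(1)$. As $\tilde f_4=f_4$ with probability $1-o(1)$, it follows that $\lambda=O(1)$. So the real part of the expectation in (5) is
$$e^\lambda\,\mathbb E\cos f+o(1).$$

Now regard $f$ as a polynomial in $\xi$. It is odd, so its mean is zero. Each derivative $\partial f/\partial\zeta_j$ is $O\big(1+\sum_k(\zeta_j-\zeta_k)^2\big)$, and so has bounded fourth moment. Since $\|A\|^2=O(1/m)$, this gives $\kappa_1=O(1)$ in Lemma 2. The Gaussian Poincaré inequality then gives $\sigma^2=\operatorname{Var}f=O(1)$.

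The Hessian of $f$ in $\zeta$ has absolute row sums $O(m\|\zeta\|_\infty)$. Hence
$$\kappa_2^4=O\big(\mathbb E\|\zeta\|_\infty^4\big)=O\Big(\sum_j\mathbb E\zeta_j^4\Big)=O(1/m).$$
If $\sigma\le1$, then $\mathbb E\cos f\ge1-\sigma^2/2\ge\frac12$. If $\sigma>1$, Lemma 2 gives $\mathbb E\cos f=e^{-\sigma^2/2}+o(1)$. In both cases $\mathbb E\cos f$ is at least a positive constant, and (4) and (5) finish the proof. □

**Proof of Lemma 10.** Generate $Y=Y_1+Y_2$ by the following experiment:

- Draw a centered Gaussian $g$ with covariance $M^{-1}$. If $\|g\|_\infty<1$, and $\theta=(\operatorname{artanh}g_j)_j$ lies in $\mathcal K$ with $\|\theta\|^2\le\rho$, put $Y_1=\operatorname{Re}F(\theta)/G_1(\theta)$. Otherwise put $Y_1=0$.
- With probability $Z_2/Z_1$, draw $\theta'$ from the density $G_2/Z_2$. If it lies in $\mathcal K$ with $\|\theta'\|^2>\rho$, put $Y_2=\operatorname{Re}F(\theta')/G_2(\theta')$. In all other cases put $Y_2=0$.

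Then $\mathbb EY=\mathcal I/Z_1$ exactly, and $|Y|\le2C$ by Lemma 13. Comparing a uniform variable with the threshold $\frac12-Y/(4C)$ gives a $p$-coin with
$$p=\frac12\Big(1-\frac{\mathcal I}{2CZ_1}\Big).$$
By Lemma 14, we may apply Lemma 1 with $\varepsilon=c/(4C)$ to obtain a $2p$-coin. Exchanging heads and tails gives heads probability $\mathcal I/(2CZ_1)\ge c/(2C)$. By (3), this is $\mathbb P_\beta(X=\mathbf r)/\Lambda(\beta)$, where $\Lambda(\beta)=2\pi mCZ_1/(2\pi)^m$ does not depend on $\mathbf r$.

It remains to toss the $p$-coin in expected time $O(m)$. By Lemma 3, $M=\Delta+U\Gamma'U^{\mathsf T}$ with $\Delta$ positive and diagonal and $\Gamma'$ symmetric. The term $J$ is absorbed in $\Gamma'$ because every block of $U$ has a column of ones. Orthonormalize the columns of $\Delta^{-1/2}U$ block by block, to obtain a matrix $Q$ with $O(m)$ nonzero entries. Then
$$\Delta^{-1/2}M\Delta^{-1/2}=I-QQ^{\mathsf T}+QHQ^{\mathsf T},$$
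where $H$ is positive definite of order $O(m^{1/4})$.

Computing $Q$, $H$ and a Cholesky factorization $H=BB^{\mathsf T}$ takes time $O(m)$. This gives $\det M=\det\Delta\det H$, and so $Z_1$. For a standard Gaussian $\xi$, the vector
$$g=\Delta^{-1/2}\big(I-QQ^{\mathsf T}+QB^{-\mathsf T}Q^{\mathsf T}\big)\xi$$
has covariance $M^{-1}$ and satisfies $g^{\mathsf T}Mg=\|\xi\|^2$. So everything except the value of $F$ is available in time $O(m)$.

Evaluating $F$ exactly takes time $O(m^2)$, but this is rarely needed. If $\|\theta\|_\infty\le1$, then (2) and Lemma 3 give $F(\theta)$ to within a factor $1+O(m^{-6})$ in time $O(m)$. By Lemma 13, this determines $Y_1$ to within $O(m^{-6})$. We evaluate $F$ exactly only in three cases:

- $\theta'$ is drawn.
- $\|g\|_\infty>\tanh1$.
- The uniform variable falls within $m^{-2}$ of the approximate threshold.

In all other cases the approximate comparison has the same outcome as the exact one. The three cases have total probability $O(m^{-2})$, so the expected time is $O(m)$. □

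**Remark 2.** The bound in Theorem 12 is optimal, and no encoding of the output in bits could shorten it by more than a constant factor. By (3), (4) and Lemma 14, $\mathbb P_{\beta^0}(X=\mathbf s)\ge n^{-O(n)}$. Each single tournament has probability at most $(1-\gamma_0)^{\binom n2}$. Hence $|\mathcal T(\mathbf s)|=2^{\Omega(n^2)}$ for every $\delta$-interior $\mathbf s$ with $n$ large.
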